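\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Quantum Graph Sparsification with $O(\sqrt{mn}/\epsilon)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral sparsifier is a sparse reweighted subgraph with nearly the same Laplacian as the original graph. For a weighted graph with $n$ nodes and $m$ edges, Apers and de Wolf construct an $\epsilon$-spectral sparsifier with $\tO(\sqrt{mn}/\epsilon)$ quantum queries and time, which is optimal up to polylogarithmic factors. We remove all of these factors from the query complexity. For every $\sqrt{n/m}\le\epsilon<1$, our quantum algorithm makes $O(\sqrt{mn}/\epsilon)$ adjacency-list queries and outputs, with probability at least $2/3$, an $\epsilon$-spectral sparsifier with $O(n/\epsilon^2)$ edges. For $m\le n^2/4$ we prove a matching $\Omega(\sqrt{mn}/\epsilon)$ lower bound. The algorithm works for any sum of $m$ real rank-one positive semidefinite matrices in dimension $n$. It runs a barrier method on a matrix that it does not know, and keeps the eigenvectors near the barrier in an antisymmetric many-particle state. Our results concern queries only: we do not bound the running time.
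\end{abstract}

\section{Introduction and Summary}

Many graph computations depend only on the cuts of a graph $G$, or on the quadratic form of its Laplacian $L_G$. For these, $G$ can be replaced by an \emph{$\epsilon$-spectral sparsifier}~\cite{ST}, a reweighted subgraph $H$ with
\[
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
\]
Independent sampling gives a sparsifier with $O(n\log(n)/\epsilon^2)$ edges~\cite{SS}. The barrier method of Batson, Spielman and Srivastava~\cite{BSS} removes the logarithm.

Apers and de Wolf~\cite{AdW} showed that a quantum algorithm can find a sparsifier without reading the whole graph. Their algorithm outputs $\tO(n/\epsilon^2)$ edges in time $\tO(\sqrt{mn}/\epsilon)$, and they prove that $\widetilde\Omega(\sqrt{mn}/\epsilon)$ queries are needed. Finding $k$ marked items among $m$ takes $\Theta(\sqrt{mk})$ queries, so one may hope that the exact answer is $\Theta(\sqrt{mn}/\epsilon)$. Neither classical construction gives this directly. Independent sampling needs its logarithm, even on the complete graph. The barrier method selects edges using $L_G$, which is the matrix we are trying to learn.

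\subsection{Main Result and Applications}

We show that the logarithms can nevertheless be removed, at every precision.

\begin{theorem}[Quantum algorithm for sparsification]\label{thm:main}
Let $\sqrt{n/m}\le\epsilon<1$. Given adjacency-list access to a weighted undirected graph with $n$ nodes and $m$ edges, a quantum algorithm can output, with probability at least $2/3$, an $\epsilon$-spectral sparsifier with $O(n/\epsilon^2)$ edges using $O(\sqrt{mn}/\epsilon)$ queries.
\end{theorem}

\begin{theorem}[Quantum lower bound for sparsification]\label{thm:lower}
Let $m\le n^2/4$ and $\sqrt{n/m}\le\epsilon<1$. In the same model, outputting an $\epsilon$-cut sparsifier with probability at least $2/3$ requires $\Omega(\sqrt{mn}/\epsilon)$ quantum queries, even if all edge weights lie in $\{0,1\}$.
\end{theorem}

In this range the query complexity of both cut and spectral sparsification is therefore $\Theta(\sqrt{mn}/\epsilon)$. Theorem~\ref{thm:main} is a special case of a result about arbitrary tall matrices.

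\begin{theorem}[Quantum spectral approximation]\label{thm:matrix}
Let $0<\epsilon<1$, let $a_1,\dots,a_m\in\mathbb R^n$, and put $A=\sum_i a_ia_i^T$. With $O(\sqrt{mn}/\epsilon)$ queries, each returning one vector $a_i$, a quantum algorithm can output $O(n/\epsilon^2)$ of the vectors and weights $b_i\ge0$ such that, with probability at least $2/3$,
\[
(1-\epsilon)A\preceq\sum_i b_ia_ia_i^T\preceq(1+\epsilon)A .
\]
\end{theorem}

The improvement is in the number of queries. The size $O(n/\epsilon^2)$ on its own already follows by applying~\cite{BSS} to the output of~\cite{AdW}. Unlike~\cite{AdW}, we give no bound on time or memory, and our success probability is an arbitrary constant below $1$ rather than $1-O(1/n)$. Cut values, effective resistances and Laplacian systems inherit the new query bound (Section~\ref{sec:app}).

\subsection{Quantum Algorithm}

Suppose that $A\preceq I$. We build a random sample $B_t$ with mean $tA$ over times $t\in[0,1]$, and try to keep a \emph{slack matrix} of the form $M_t=O(1)\cdot I+(B_t-tA)/\epsilon$ positive definite. As in the randomized barrier method of Lee and Sun~\cite{LS}, this succeeds if we treat separately every vector for which $a_i^TM_t^{-1}a_i$ is large. These vectors must be found without knowing $M_t$, and none may be missed.

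Our tool is a state of $n$ fermions that fill $\mathbb C^n$. In every basis, each mode of this state is occupied with certainty. Phase estimation with compactly supported error therefore marks one particle for \emph{every} small eigenvalue, and there is no coupon-collector loss. Moreover, evolving $k$ fermions costs only $\sqrt k$ times as much as evolving one. We keep the marked particles as a \emph{pointer} to the dangerous subspace. A unitary that preserves this subspace multiplies the state by a determinant, which lets us estimate the overlap of every $a_i$ with the subspace without disturbing the pointer. Eigenvalues closer to zero need more frequent and more precise checks. They are also much rarer, and we extract their pointers from the previous ones, so the costs form a convergent series.

This \emph{monitor} can only protect a barrier that is approached at bounded speed, with all jumps pointing away from it. We therefore use it in two stages. The first stage approximates $A$ outside a small known subspace $Z$. We then learn $A$ on $Z$ recursively. In the second stage both diagonal blocks of $A$ are known approximately, so classical barriers control them, and one monitored barrier controls the off-diagonal block.

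\subsection{Matching Lower Bound}

As in~\cite{AdW}, we hide $\Theta(n/\epsilon^2)$ necessary edges among $m$ candidates. The proof in~\cite{AdW} loses a logarithm in an information-theoretic step. We instead show that a sparsifier locates $99\%$ of the hidden edges, which permits a direct adversary argument.

\subsection{Prior Work}

The closest results are those of~\cite{AdW} and of Apers and Gribling~\cite{AG}, who extend the $\tO(\sqrt{mn}/\epsilon)$ query bound to tall matrices. A recent version for lists of edges appears in~\cite[Appendix~A]{LRLT}. To our knowledge, all earlier quantum bounds lose logarithmic factors.

We use several classical ideas. The potential $\tr M^{-q}$ and the associated sampling rule come from~\cite{LS}, and an online barrier method appears in~\cite{CMP}. Sparsification by partial signings was developed by Reis and Rothvoss~\cite{RR}. Vaughn~\cite{Vau} also uses random signs from which some terms are withheld, and random probes of matrix powers. Our moment estimate is motivated by the intrinsic freeness phenomenon~\cite{BBvH}. Our normalization combines repeated halving~\cite{CLM} with a chain of regularized matrices as in~\cite{KLM}. Dagan and Kur~\cite{DK} used bounded noise to avoid a union bound in differential privacy.

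On the quantum side, we use the state conversion theorem of Lee, Mittal, Reichardt, \v Spalek and Szegedy~\cite{LMR}, with the Las Vegas accounting of Belovs and Yolcu~\cite{BY}. Lemma~\ref{lem:evolve} is a form of the adversary bound for Hamiltonian oracles~\cite{YM}, and our weighted tests follow~\cite{BT}. We also use linear combinations of unitaries~\cite{BCC}, singular vector transformation~\cite{GSLW}, and multivariate and Gaussian phase estimation~\cite{CHJ,CGW}. Phase kickback from an antisymmetric state was used to estimate determinants in~\cite{AS}. Our contribution is the monitor and the way it is turned into a two-sided approximation.

\subsection{Open Questions}

Can $O(\sqrt{mn}/\epsilon)$ queries be achieved together with $\tO(\sqrt{mn}/\epsilon)$ time? Can the error probability be reduced to $1/n$ with the same number of queries?

\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:rough} and~\ref{sec:refined} give the two stages of the algorithm, with the monitor as a black box. Section~\ref{sec:monitor} constructs the monitor. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:app} lists applications.

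\section{Preliminaries}\label{sec:prelim}

\subsection{Rows and Queries}

The input is a string $x=(x_1,\dots,x_m)$ over a finite alphabet, and $x_i$ determines a \emph{row} $a_i\in\mathbb R^n$. Thus entries and edge weights have finite precision, on which no bound depends. As in~\cite{AdW}, edge weights are nonnegative, and adjacency-list access gives degrees, neighbors and weights. An \emph{$\epsilon$-cut sparsifier} is a reweighted subgraph that preserves every cut value within a factor $1\pm\epsilon$.

Write $A_i=a_ia_i^T$, $A_S=\sum_{i\in S}A_i$ and $A=A_{[m]}$. An object is \emph{known} if it is determined by the outcomes recorded so far. We also run subroutines on derived lists, whose rows have been rescaled, projected or set to zero by a known rule. A list is \emph{$\tau$-light} if $A\preceq I$ and $\|a_i\|^2\le\tau$ for all $i$. A matrix is \emph{linear} if it equals $C+\sum_i\xi_iA_i$, where $C$ is known, real and symmetric, and each real \emph{coefficient} $\xi_i$ is a known function of $x_i$. We write $P_Z$ for the projector onto $Z$, and $P_Z^\perp=I-P_Z$.

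\subsection{Cost of a Quantum Procedure}

\begin{definition}
A conversion of states $\psi_x\mapsto\psi'_x$ has \emph{cost} at most $c(x)$ if there are vectors $u_{x,i},v_{x,i}$ such that, for all inputs $x,y$,
\[
\langle\psi_x,\psi_y\rangle-\langle\psi'_x,\psi'_y\rangle=\sum_{i:x_i\ne y_i}\langle u_{x,i},v_{y,i}\rangle,
\qquad \sum_i\big(\|u_{x,i}\|^2+\|v_{x,i}\|^2\big)\le c(x).
\]
\end{definition}

\begin{fact}[{\cite[Theorem 4.1]{LMR}}]\label{fact:LMR}
A conversion of unit vectors with cost at most $c$ on every input can be performed, to within any fixed constant error, with $O(c+1)$ quantum queries.
\end{fact}

Input-independent isometries are free. Reversing a conversion, or adding an idle register, does not change its cost. Taking direct sums of the vectors shows that the costs of successive conversions add. It also shows that a conversion controlled on a register costs the average of its branches, weighted by their probabilities on input $x$. In each branch, only the inputs that can reach it matter. The same rules hold for convergent infinite sequences and, using direct integrals, for continuous registers. Infinite-dimensional registers are harmless because only finite Gram matrices enter the definition.

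To \emph{measure} a register means to use it only as a control from then on. We can thus describe a conversion as a randomized procedure and bound its expected cost. The outputs of all our procedures are correct with probability $1$. We apply Fact~\ref{fact:LMR} once, at the very end.

\begin{lemma}\label{lem:evolve}
Suppose that unit vectors $\psi_x(t)$, $t\in[0,1]$, satisfy $\dot\psi_x=(K_0+\sum_{i\in S}K_i(x_i))\psi_x$, where $K_0$ is known and the operators are skew-Hermitian on a common domain containing all the states. For every known $\omega>0$, this evolution has cost at most
\[
2\int_0^1\sum_{i\in S}\big(\omega+\|K_i(x_i)\psi_x\|^2/\omega\big)\,dt .
\]
\end{lemma}
\begin{proof}
The derivative of $\langle\psi_x,\psi_y\rangle$ is $\sum_i(\langle K_i(x_i)\psi_x,\psi_y\rangle+\langle\psi_x,K_i(y_i)\psi_y\rangle)$, and the terms with $x_i=y_i$ vanish. Take $u_{x,i}=-(\omega^{-1/2}K_i(x_i)\psi_x,\ \omega^{1/2}\psi_x)$ and $v_{x,i}=(\omega^{1/2}\psi_x,\ \omega^{-1/2}K_i(x_i)\psi_x)$, viewed as functions of $t$.
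\end{proof}

To \emph{test} position $i$ against a known predicate means to write $x_i$ into a blank register if the predicate accepts $x_i$, and otherwise to do nothing.

\begin{lemma}\label{lem:basic}
\textup{(a)} For any known $\omega>0$, a test costs $O(\omega)$ if it rejects and $O(\omega+1/\omega)$ if it accepts. Hence reading one row costs $O(1)$, and testing $m$ positions costs $O(\sqrt{mk})$ if $k>0$ is a known bound on the expected number accepted.

\textup{(b)} Let the list be $\tau$-light, and let $Y$ be linear with coefficients in $[-1,1]$. For known $y\in\mathbb R^n$ and $s>0$, a sample from the Gaussian $\mathcal N(Yy,s^2I)$ costs $O(\sqrt{m\tau}\,\|y\|/s)$.
\end{lemma}
\begin{proof}
For (a), let $K_i=\frac\pi2(|x_i\rangle\langle\bot|-|\bot\rangle\langle x_i|)$ if $x_i$ is accepted, and $K_i=0$ otherwise. For (b), start from the square root of the density of $\mathcal N(0,s^2I)$. Translate it by $Yy$ using $K_i=-\xi_i\langle a_i,y\rangle\,a_i\cdot\nabla$, and measure. Here $\sum_i\|K_i\psi\|^2\le\tau\|y\|^2/(4s^2)$, and we optimize $\omega$.
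\end{proof}

\subsection{Matrix Tools}

\begin{fact}\label{fact:matrix}
\textup{(a)~\cite{BSS}} For $0<\epsilon<1$, any sum $A$ of rank-one positive semidefinite $n\times n$ matrices has a nonnegative reweighting with $O(n/\epsilon^2)$ nonzero terms that lies between $(1-\epsilon)A$ and $(1+\epsilon)A$.

\textup{(b)~(Matrix Khintchine~\cite{MJC})} For independent uniform signs $\sigma_i$ and an integer $j\ge1$, we have $\E\tr(\sum_i\sigma_iA_i)^{2j}\le(2j)^j\tr(\sum_iA_i^2)^j$.

\textup{(c)~(Matrix Chernoff~\cite{Tro})} Let the list be $\tau$-light, and let $S$ contain each position independently with probability at most $1/T$. Then $\E\tr e^{\theta A_S}\le ne^{2\theta/T}$ for $0\le\theta\le1/\tau$.
\end{fact}

The next lemma is a variant of the one-step estimate in~\cite{LS}.

\begin{lemma}\label{lem:step}
Let $N\succ0$, let $q\ge1$ be an integer, and suppose that $4(q+1)|s|\,v^TN^{-1}v\le\eta\le1$. Then $N+svv^T\succeq N/2$, and
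\[
\tr(N+svv^T)^{-q}-\tr N^{-q}\le-q\,(s-\eta|s|)\,v^TN^{-q-1}v .
\]
\end{lemma}
\begin{proof}
The first claim holds because $|s|\,v^TN^{-1}v\le1/2$. For $z$ between $0$ and $s$, put $h_j(z)=v^T(N+zvv^T)^{-j}v$. The derivative of the trace is $-qh_{q+1}$. The sequence $h_j$ is log-convex in $j$, so
\[
|h'_{q+1}|=\sum_{j=1}^{q+1}h_jh_{q+2-j}\le(q+1)h_1h_{q+1}\le2(q+1)h_1(0)\,h_{q+1}.
\]
Thus $h_{q+1}$ changes by a factor between $e^{-\eta/2}\ge1-\eta$ and $e^{\eta/2}\le1+\eta$. Now integrate.
\end{proof}

We apply this lemma to stopped processes that move deterministically between jumps, with bounded jump rates and bounded potential $\tr N^{-q}$. For such a process, the potential is a supermartingale whenever its expected rate of change is nonpositive.

\section{Quantum Sparsification Outside a Small Subspace}\label{sec:rough}

In this section we approximate $A$ on the orthogonal complement of a small known subspace. We first state two black boxes, which are proved in Section~\ref{sec:monitor}.

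\subsection{Pointers and the Monitor}

Let $W$ be a finite-dimensional subspace of a Hilbert space, called the \emph{one-particle space}. The \emph{Slater determinant} of $W$ is the unit vector $w_1\wedge\dots\wedge w_{\dim W}$, where the $w_j$ form an orthonormal basis of $W$.

\begin{definition}
Let $\cA$ be a known copy of $\mathbb C^n$ inside the one-particle space. A \emph{pointer} for a matrix $0\preceq F\preceq I$ is the Slater determinant of a subspace $W$ that contains the range of $F$, viewed inside $\cA$. Its \emph{size} is $\dim(P_\cA W)$.
\end{definition}

The size bounds both $\rank F$ and the number of particles in $\cA$. If $Z$ is known, a pointer for $P_Z$ of size $\dim Z$ is free. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{lemma}\label{lem:root}
Let the list be $\tau$-light, and let $N$ be linear, with norm and coefficients bounded by $R$. At cost $O(R\sqrt{mn\tau})$ we can prepare a pointer for $\chi(N-2I)$ whose size is at most the number of eigenvalues of $N$ below $5$.
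\end{lemma}

Let the list be $\tau$-light, and let $\Lambda\ge\max(4,1/\tau)$ be a power of two. Put
\[
w(a)=\tau^{1/3}\|a\|^{4/3},\qquad\text{so that}\quad\|a_i\|^2\le w(a_i)\le\tau .
\]
A \emph{caller} runs a random matrix process $M_t$, $t\in[0,1]$. A \emph{monitor} acts at finitely many fixed times, using only the past, and may read rows or halt the process. The caller may react to the rows read, and may also halt. We assume the following until a halt.
\begin{itemize}
\item[(M1)] $M_t$ is linear given the outcomes up to time $t$, with norm and coefficients bounded by $\Lambda$. Also $M_0\succeq I$, and $M_t\succeq M_s-\Lambda(t-s)I$ for $s\le t$.
\item[(M2)] At each time $t$ the caller supplies a pointer, of expected size at most $k$, for a matrix $F$ such that $\|Fv\|\ge1/\Lambda$ for every unit $v$ with $v^\dagger M_tv\le2$. Here $F$ is either a known projector or as in Lemma~\ref{lem:root} with $R\le\Lambda$. The pointer is replaced only at multiples of $1/\Lambda$.
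\end{itemize}

\begin{theorem}[Monitor]\label{thm:monitor}
For every constant $d\ge1$ there are a constant $c$, a constant integer $q\ge3$, and a monitor with the following properties under \textup{(M1)} and \textup{(M2)}.

\textup{(a)} There is a deterministic $\delta>0$ such that, until a halt, $M_t\succeq\delta I$ and every row not yet read by the monitor satisfies $a_i^TM_t^{-1}a_i\le6w(a_i)$.

\textup{(b)} Suppose also that $\E\tr M_t^{-q}\le n$ for all $t$, where the trace counts as zero after a halt. Then the monitor has expected cost $O(\Lambda^c\sqrt{mk}+\Lambda^{-d}\sqrt{mn})$, reads $O(\Lambda^ck+\Lambda^{-d}n)$ rows in expectation, and halts with probability at most $\Lambda^{-d}/m$.
\end{theorem}

\subsection{Random Signs with Few Outliers}

Let $p=\lceil c_0\log(1/\beta)\rceil$, where the constant $c_0$ is chosen later and $\beta$ is small enough in terms of $c_0$. Let $T$ be the least power of two with $T\ge p^{11}$. We assign signs in rounds $r=1,\dots,T$:
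\begin{enumerate}
\item Select each position not selected before, independently with probability $1/T$. Call this set $G_r$.
\item Read a subset $H_r\subseteq G_r$ of the rows and set them aside.
\item Give each position in $G_r\setminus H_r$ a fresh uniform sign $\sigma_i$.
\end{enumerate}
Let $Y_r=\sum\sigma_iA_i$ be the sum over the positions signed in the first $r$ rounds. For a $\beta^2$-light list, the Khintchine inequality bounds the $2p$-th moment of $Y_r$ at scale $\beta\sqrt p$. The purpose of step 2 is to remove the factor $\sqrt p$.

\begin{lemma}\label{lem:signs}
Let the list be $\tau$-light with $\tau\in\{\beta^2,\beta^8\}$. The sets $H_r$ can be chosen, at expected cost $O(\sqrt{mn\tau}/\beta^2)$, so that $\E\tr Y_r^{2p}\le n(3\kappa_0\beta)^{2p}$ for all $r$. Here $\kappa_0\geq3$ is an absolute constant.
\end{lemma}
\begin{proof}
If $\tau=\beta^8$, take $H_r=\emptyset$. Fact~\ref{fact:matrix}(b) gives the bound $n(2p\tau)^p\le n\beta^{2p}$.

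Now let $\tau=\beta^2$, and put $u_r=\kappa_0\beta(1+1/T)^r\le3\kappa_0\beta$. We prove by induction on $r$ that
\begin{equation}\label{eq:moments}
\E\tr Y_r^{2j}\le\frac{n\,u_r^{2j}}{(j+1)^4}\qquad(0\le j\le p).
\end{equation}
This is clear for $r=0$, and for $j=0$. Assume it for $Y=Y_r$ and $u=u_r$, and consider the next round.

\emph{Choosing the rows to read.} Call a row $a$ \emph{good} if $\|Y^la\|^2\le\theta_l:=\beta^2u^{2l}/(l+1)^2$ for $0\le l\le p$. The case $l=0$ always holds. Before selecting $G_{r+1}$, use Lemma~\ref{lem:basic}(b) to draw $8p$ independent chains
\[
y_0\sim\mathcal N(0,I),\qquad y_l\sim\mathcal N(Yy_{l-1},\,p^{-4}u^{2l}I)\quad(1\le l\le p).
\]
Given $Y$, the vector $y_l$ is a centered Gaussian with covariance $Y^{2l}+p^{-4}\sum_{h=1}^lu^{2h}Y^{2(l-h)}\succeq Y^{2l}$. By~\eqref{eq:moments}, $\E\|y_l\|^2=O(nu^{2l}/(l+1)^4)$.

\emph{Mark} a row $a$ if, for some $l\ge1$, the average of $\langle a,y_l\rangle^2$ over the chains exceeds $\theta_l/2$. By Chebyshev's inequality, a row that is not good stays unmarked with probability at most $1/p$. By Markov's inequality and $A\preceq I$, the expected number of marked rows is at most $\sum_l2\E\|y_l\|^2/\theta_l=O(n/\beta^2)$. Let $H_{r+1}$ consist of the marked rows in $G_{r+1}$.

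Over all rounds, each position is tested at most once and $O(n/\beta^2)$ tests accept in expectation. The tests thus cost $O(\sqrt{mn}/\beta)$. Each of the $8p^2T$ Gaussian samples has expected cost $O(p^2\sqrt{mn})$, which in total is also $O(\sqrt{mn}/\beta)$.

\emph{The second-order term.} Let $\Delta=Y_{r+1}-Y$, fix $j\ge1$, and expand $\E\tr(Y+\Delta)^{2j}$. Terms of odd order in $\Delta$ vanish. The second-order term is at most
\[
\frac jT\sum_{s+s'=2j-2}\E\sum_{i\text{ unmarked}}|a_i^TY^sa_i|\,|a_i^TY^{s'}a_i| .
\]
By symmetry, consider $s\le s'$, so that $s'\ge j-1$. For a good row, Cauchy--Schwarz gives $|a_i^TY^sa_i|\le4\beta^2u^s/(s+1)^2$. Also $\sum_i|a_i^TY^{s'}a_i|\le\tr|Y|^{s'}$, whose expectation is at most $16nu^{s'}/j^4$ by~\eqref{eq:moments} and Cauchy--Schwarz. The factors $(s+1)^{-2}$ are summable.

For the other rows we use $|a_i^TY^sa_i||a_i^TY^{s'}a_i|\le\beta^2a_i^TY^{2j-2}a_i$. There are at most $2p$ values of $s$, and such a row is unmarked with probability at most $1/p$. Altogether, the second-order term is
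\[
O\Big(\frac{\beta^2}{u^2}\Big)\cdot\frac jT\cdot\frac{nu^{2j}}{(j+1)^4}.
\]
We choose $\kappa_0$ so that the first factor is at most $1$.

\emph{Higher-order terms.} Apply Fact~\ref{fact:matrix}(c) with $\theta=jT\le1/\tau$, together with $z^j\le(j/e\theta)^je^{\theta z}$ for $z\ge0$. This gives $\E\tr A_{G_{r+1}}^j\le n(e/T)^j$. Fact~\ref{fact:matrix}(b) then gives $\E\tr\Delta^{2j}\le n(2ep\beta^2/T)^j\le n(u^2p/T)^j$. By H\"older's inequality, the terms of order at least $4$ sum to at most
\[
nu^{2j}\sum_{l\ge4}\big(2p\sqrt{p/T}\big)^l\le\frac{32p^6}{T^2}\,nu^{2j}\le\frac1T\cdot\frac{nu^{2j}}{(j+1)^4}.
\]
Since $u_{r+1}^{2j}\ge(1+2j/T)u^{2j}$, the induction is complete.
\end{proof}

\subsection{Locating the Outliers}

By Lemma~\ref{lem:signs}, only a small fraction of the eigenvalues of $Y_T$ exceed $O(\beta)$. The monitor finds a subspace whose removal eliminates all of them.

\begin{lemma}\label{lem:halve}
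For every $d\ge1$ there are constants $\beta_0,C>0$ with the following property. Let $\beta\le\beta_0$, and let the list be $\tau$-light with $\tau\in\{\beta^2,\beta^8\}$. At expected cost $O(\sqrt{mn\tau}/\beta^2)$ we can output a subspace $Z$, a matrix $B\succeq0$ and multipliers $s_i\in\{0,1,2\}$ such that
\[
\Big\|P_Z^\perp\Big(B+\sum_is_iA_i-A\Big)P_Z^\perp\Big\|\le C\beta .
\]
Moreover, $\E\dim Z=O(\beta^dn)$ and $\E|\{i:s_i\ne0\}|\le0.7m$.
\end{lemma}
\begin{proof}
Take $c,q$ from Theorem~\ref{thm:monitor}, and let $\Lambda\in[\beta^{-8},2\beta^{-8})$ be a power of two. Put $\kappa=\max(3\kappa_0,48(q+1))$. Choose $c_0$ so that $4^{-p}\le\Lambda^{-2c-2d}$, and choose $\beta_0$ last.

Run Lemma~\ref{lem:signs}. Let $B$ be the sum of $A_i$ over the rows set aside, and give these rows $s_i=0$. Put $s_i=1+\sigma_i$ for signed rows and $s_i=1$ for rows never selected. Then $B+\sum_is_iA_i-A=Y_T$. A position survives with probability at most $1/e+(1-1/e)/2<0.7$.

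\emph{Replaying the signs.} Let round $r$ occupy the time interval $[(r-1)/T,r/T]$, with local time $s\in[0,1]$. Each position signed in this round follows a path $\xi_i$. The path equals $-s$ until it jumps to $+1$, which happens at local rate $1/(1+s)$, and then it stays there. It is zero before the round and constant afterwards. Unsigned positions have $\xi_i=0$.

Such a path is a martingale that ends in a uniform sign. We can therefore sample it conditionally on ending in $\sigma_i$. In the filtration that reveals $G_r,H_r$ at the start of round $r$ and then reveals the paths, the jumps have the stated rates. By conditional Jensen, $Y(t)=\sum_i\xi_i(t)A_i$ satisfies $\E\tr Y(t)^{2p}\le n(\kappa\beta)^{2p}$.

We run the monitor on
\[
M_t=8I+\frac1{\kappa\beta}\sum_i\big(\xi_i(t)+e_i(t)\big)A_i .
\]
The correction $e_i$ starts at $0$ and grows only while $\xi_i$ is decreasing. Its local growth rate is $\beta$ until the monitor reads row $i$, and $1$ afterwards. Condition (M1) holds because $T/(\kappa\beta)\le\Lambda$.

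\emph{Supplying pointers.} Let $h\in(\beta/2,\beta]$ be a power of two, and cut $[0,1]$ into intervals of length $h\le1/T$. For an interval $[t_0,t_0+h]$ in round $r$, put
\[
N=8I+\big(Y(t_0)-hT\,A_{G_r}\big)/(\kappa\beta).
\]
Then $N\preceq M_t$ throughout the interval. We prepare a pointer for $F=\chi(N-2I)$ by Lemma~\ref{lem:root} with $R=1/\beta$. Over all intervals this costs $O(\sqrt{mn\tau}/\beta^2)$.

If a unit vector has $v^\dagger M_tv\le2$, then $v^\dagger Nv\le2$. As $N\succeq-I/\beta$, its projection onto the eigenvalues of $N$ that are at most $3$ has squared norm at least $1/(3+1/\beta)$. Hence $\|Fv\|\ge1/\Lambda$.

The number of eigenvalues of $N$ below $5$ is at most the number of eigenvalues of $Y(t_0)$ below $-2\kappa\beta$ plus the number of eigenvalues of $A_{G_r}$ above $3/T$. By the moment bound and Fact~\ref{fact:matrix}(c), its expectation is at most $n4^{-p}+ne^{-1/(T\tau)}\le2n4^{-p}$. So (M2) holds with $k=2n4^{-p}$.

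\emph{The potential.} Consider a decreasing path whose row the monitor has not read, and put $z_i=q\,a_i^TM_t^{-q-1}a_i/(\kappa\beta)$. Its drift increases $\tr M_t^{-q}$ at local rate $(1-\beta)z_i$. Its jump adds $(1+s)A_i/(\kappa\beta)$ to $M_t$. By Theorem~\ref{thm:monitor}(a), $a_i^TM_t^{-1}a_i\le6\beta^2$, so Lemma~\ref{lem:step} applies with $\eta=\beta$. The jump thus decreases the potential at expected local rate at least $(1-\beta)z_i$. Rows that have been read have no net drift, and their jumps only decrease the potential. Therefore $\E\tr M_t^{-q}\le n$. By Theorem~\ref{thm:monitor}(b), the monitor costs $O(\Lambda^{-d}\sqrt{mn})$ and reads $O(\Lambda^{-d}n)$ rows in expectation.

At the end $M_1\succ0$, and $e_i(1)\le\beta$ for every row that the monitor did not read. So $Y_T\succeq-(8\kappa+1)\beta I$ on the orthogonal complement of the rows that it read. Repeat the replay with all signs negated, and let $Z$ be the span of the rows read by the two monitors. If either monitor halts, read the whole list and output $B=A$, $s=0$ and $Z=\{0\}$. This adds $O(\Lambda^{-d})$ to the expected cost.
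\end{proof}

\begin{proposition}\label{prop:rough}
For every $d\ge1$ there are constants $\beta_0,C_1>0$ with the following property. If $A\preceq I$ and $\beta\le\beta_0$, then at expected cost $O(\sqrt{mn}/\beta)$ we can output a subspace $Z$ with $\E\dim Z=O(\beta^dn)$, and a symmetric matrix on $Z^\perp$ within $C_1\beta$ of $P_Z^\perp AP_Z^\perp$ in operator norm. If the list is $\beta^{60}$-light, the expected cost is $O(\beta\sqrt{mn})$.
\end{proposition}
\begin{proof}
Rescale so that $A\preceq I/2$. In step $j=0,1,\dots$ we use the parameter $\beta^{(j)}=0.9^j\beta$. Read and remove the rows of norm above $\beta^{(j)}$, of which there are at most $n/(\beta^{(j)})^2$. Apply Lemma~\ref{lem:halve} to the rest, obtaining $Z_j$, and continue with the rows $\sqrt{s_i}\,P_{Z_j}^\perp a_i$ for which $s_i\ne0$. The norm of the sum grows by at most $C\beta^{(j)}$, so it stays below $1$ for small $\beta$. Once $0.7^jm\le\beta$, read the remaining rows, at expected cost $O(\beta)$.

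Let $Z=\sum_jZ_j$, so that $\E\dim Z=O(\beta^dn)$. Add the terms $A_i$ of all rows read in the previous paragraph to the matrices $B$ returned by Lemma~\ref{lem:halve}, and compress the sum to $Z^\perp$. Since $P_Z^\perp P_{Z_j}^\perp=P_Z^\perp$, the error is at most $\sum_jC\beta^{(j)}\le10C\beta$. Step $j$ has expected cost $O(\sqrt{0.7^jmn}/\beta^{(j)})=O(0.93^j\sqrt{mn}/\beta)$.

If the list is $\beta^{60}$-light, then it is $2^j\beta^{60}$-light in step $j$. This is at most $(\beta^{(j)})^8$ as long as $5^j\le\beta^{-52}$. In those steps we skip the search for long rows and use the case $\tau=(\beta^{(j)})^8$, at total cost $O(\beta^2\sqrt{mn})$. In all later steps $0.93^j\le\beta^2$, so together they cost $O(\beta\sqrt{mn})$.
\end{proof}

\section{Refined Quantum Sparsification Algorithm}\label{sec:refined}

We now recover the missing subspace, and then remove the assumption $A\preceq I$. A \emph{reweighting} is a known nonnegative combination of the matrices $A_i$ of rows that have been read.

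\subsection{Sampling with Known Diagonal Blocks}

\begin{proposition}\label{prop:sample}
There is an absolute constant $c_1$ with the following property. Let the list be $\tau$-light, with $\tau\le\alpha^2$ and $\alpha\le1/10$. Let $Z$ be known, and put $P_1=P_Z^\perp$ and $P_2=P_Z$. Suppose that for $j=1,2$ we know a symmetric matrix $\hat A_j$ on the range of $P_j$ with $\|\hat A_j-P_jAP_j\|\le\alpha$. Then we can output a reweighting $B$ with $\|B-A\|\le16\alpha$ at expected cost
\[
O\big(\sqrt{mn\tau}/\alpha^2+\tau^{-c_1}\sqrt{m\dim Z}\big).
\]
\end{proposition}
\begin{proof}
Use Theorem~\ref{thm:monitor} with $d=1$ and a power of two $\Lambda\in[4/\tau,8/\tau)$. We grow a reweighting $B_t$ from $B_0=0$. Define
\[
M_t=(7+t)I+\frac{B_t-tA}{\alpha},\qquad
N_{j,\pm}=(1+2t)I\pm\frac{P_jB_tP_j-t\hat A_j}{\alpha}.
\]
The monitor runs on $M_t$. The four matrices $N_{j,\pm}$ act on the range of $P_j$ and are known.

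A row that the monitor has read is added to $B_t$ continuously, as $A_i\,dt$. Any other nonzero row arrives at rate $\nu\rho_i$, and each arrival adds $A_i/(\nu\rho_i)$, where
\[
\nu=\frac{24(q+1)\tau}{\alpha^2},\qquad
\rho_i=\frac1\tau\Big(w(a_i)+\sum_{j,\pm}a_i^TP_jN_{j,\pm}^{-1}P_ja_i\Big).
\]
We halt if some $N_{j,\pm}$ has an eigenvalue at most $\zeta=\tau/(4mn)$. After any halt we read the whole list and output $A$.

\emph{Correctness.} Before a halt all $N_{j,\pm}$ are positive, so $\|P_j(B_t-tA)P_j\|\le4\alpha$. Hence
\begin{equation}\label{eq:blocks}
3P_j\preceq P_jM_tP_j\preceq12P_j\qquad(j=1,2).
\end{equation}
A positive semidefinite matrix with two diagonal blocks is at most twice its block-diagonal part. Applied to $B_t$, this gives $\|B_t\|\le3$ and so $\|M_t\|\le8+4/\alpha$. Since $B_t$ is increasing, (M1) follows.

For a unit vector $v$, \eqref{eq:blocks} gives $v^\dagger M_tv\ge3-3(1+\|M_t\|)\|P_Zv\|$. As $3(1+\|M_t\|)\le\Lambda$, (M2) holds with $F=P_Z$ and $k=\dim Z$. If there is no halt, then $M_1\succ0$ by Theorem~\ref{thm:monitor}(a). So $M_1\preceq24I$ by~\eqref{eq:blocks}, and $\|B_1-A\|=\alpha\|M_1-8I\|\le16\alpha$.

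\emph{The potentials.} By the choice of rates and Theorem~\ref{thm:monitor}(a), Lemma~\ref{lem:step} applies with $\eta=\alpha$ to every jump of each of the five matrices. For $N=N_{j,\pm}$, the expected rate of change of $\tr N^{-q}$ is therefore at most
\[
-q\tr\Big[N^{-q-1}\Big(2I\pm\frac{P_jAP_j-\hat A_j}{\alpha}-P_jAP_j\Big)\Big]\le0 .
\]
For $\tr M_t^{-q}$ it is at most $-q\tr[M_t^{-q-1}(I-A)]\le0$. All five stopped potentials are thus supermartingales that start at no more than $n$.

Theorem~\ref{thm:monitor}(b) now bounds the cost of the monitor by $O(\tau^{-c_1}\sqrt{m\dim Z}+\tau\sqrt{mn})$. Our own halt has probability at most $4n\zeta^q\le\tau/m$. So halts add $O(\tau)$ to the expected cost.

\emph{Cost of the arrivals.} Before a halt, $\rho_i\le1+4/\zeta$. For each position $i$, draw a Poisson process of points $(t,y)\in[0,1]\times(0,1+4/\zeta]$ with intensity $\nu\,dt\,dy$. At such a point, unless the monitor has read row $i$, we test whether $y\le\rho_i$. This produces the required arrivals.

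Give the test the parameter $\omega=\omega_0\min(y^{-1/2},y^{-2})$. By Lemma~\ref{lem:basic}(a), the expected cost per unit time is
\[
O(\nu)\Big(\omega_0m+\frac1{\omega_0}\E\sum_i\big(\rho_i^{3/2}+\rho_i^3\big)\Big).
\]
Let $s\in\{3/2,3\}$. Then $\sum_i(w(a_i)/\tau)^s\le\sum_i\|a_i\|^2/\tau\le n/\tau$. For $v=P_ja_i$ and $N=N_{j,\pm}$, Jensen's inequality gives $(v^TN^{-1}v/\tau)^s\le v^TN^{-s}v/\tau$. Summing over $i$ gives at most $\tr N^{-s}/\tau\le(n+\tr N^{-q})/\tau$. Hence $\E\sum_i\rho_i^s=O(n/\tau)$. Taking $\omega_0=\sqrt{n/(m\tau)}$ gives cost $O(\nu\sqrt{mn/\tau})=O(\sqrt{mn\tau}/\alpha^2)$.
\end{proof}

\subsection{Additive Approximation}

\begin{proposition}\label{prop:additive}
If $A\preceq I$ and $0<\epsilon<1$, we can output a reweighting $B$ with $\|B-A\|\le\epsilon$ at expected cost $O(\sqrt{mn}/\epsilon)$. If the list is $\epsilon^{100}$-light, the expected cost can be reduced to $O(\epsilon\sqrt{mn})$.
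\end{proposition}
\begin{proof}
Use Proposition~\ref{prop:rough} with $d=16c_1+4$. Put $\alpha=\epsilon/16$ and $\beta=\alpha/C_1$. Enlarge $C_1$ if necessary, so that $\beta\le\min(\alpha,\beta_0)$ and $\E\dim Z\le n/1024$. The procedure is as follows.
\begin{enumerate}
\item If $m\le n/\epsilon^2$, read the list and return $A$.
\item Read the rows of norm above $\beta$, and replace them by zero.
\item Apply Proposition~\ref{prop:rough} to obtain $Z$ and $\hat A_1$.
\item If $Z\ne\{0\}$, recurse on the rows $P_Za_i$, in dimension $\dim Z$ and with error $\alpha$, to obtain $\hat A_2$.
\item Apply Proposition~\ref{prop:sample} with $\tau=\beta^2$, and add back the rows from step 2.
\end{enumerate}
The error is at most $16\alpha=\epsilon$. The recursion has bounded depth because of step 1. All steps other than step 4 cost $O(\sqrt{mn}/\epsilon)$. If the claimed bound holds with constant $C_2$ for the recursive call, then step 4 costs at most $16C_2\sqrt{m\E\dim Z}/\epsilon\le\frac12C_2\sqrt{mn}/\epsilon$. The first claim follows by induction, for large enough $C_2$.

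For the second claim, we may assume that $\epsilon$ is below a constant, so that $\epsilon^{100}\le\beta^{60}$. At the top level, skip steps 1 and 2 and use $\tau=\beta^8$ in step 5. Step 3 then costs $O(\beta\sqrt{mn})$, step 4 costs $O(\beta^{d/2}\sqrt{mn}/\epsilon)$, and step 5 costs $O(\beta^2\sqrt{mn})$.
\end{proof}

\subsection{Removing the Normalization}

\begin{lemma}\label{lem:normalize}
For any list, we can output a matrix $U$ with $A\preceq U\preceq4A$ at expected cost $O(\sqrt{mn})$.
\end{lemma}
\begin{proof}
If $m=1$, read the row. Otherwise choose a uniformly random set $S$ of $\lfloor m/2\rfloor$ positions, and recursively find $U'$ with $A_S\preceq U'\preceq4A_S$. It suffices to finish at expected cost $O(\sqrt{mn})$.

Read all rows with $A_i\not\preceq U'$. Such a row has $i\notin S$ and $a_i^TA_{S\cup\{i\}}^+a_i>1/2$, where ${}^+$ denotes the pseudoinverse. For uniformly random $i\notin S$, this quantity has mean at most $n/(|S|+1)$ by symmetry. So at most $2n$ rows are read in expectation, at cost $O(\sqrt{mn})$. Replace them by zero, and let $A'\preceq mU'$ be the remaining sum.

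For $\gamma=2^{\lceil\log_2m\rceil},\dots,2,1,\frac12,\frac14$ we find a matrix $V$ with
\[
A'+\gamma U'\preceq V\preceq2(A'+\gamma U').
\]
Initially $V=2\gamma U'$ works. Given $V$ for $\gamma$, the rows lie in the range of $V$, and the list $V^{+/2}a_i$ is $(1/\gamma)$-light. Proposition~\ref{prop:additive} with error $\eta=\min(1/8,\gamma^{-1/100})$ yields $B$ with $-\eta V\preceq B-A'\preceq\eta V$. The matrix $B+\eta V+\frac\gamma2U'$ then works for $\gamma/2$, because $2\eta V\preceq A'+\frac\gamma2U'$.

This step costs $O(\gamma^{-1/100}\sqrt{mn})$ for all but a constant number of values of $\gamma$, and $O(\sqrt{mn})$ for those. The total is $O(\sqrt{mn})$. At $\gamma=1/4$, return $U=V+(A-A')$. It satisfies $A\preceq U\preceq2A+U'/2\preceq4A$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:matrix}]
Find $U$ by Lemma~\ref{lem:normalize}, and apply Proposition~\ref{prop:additive} to the rows $U^{+/2}a_i$ with error $\epsilon/12$. The same weights on the original rows give a matrix between $(1-\epsilon/3)A$ and $(1+\epsilon/3)A$. Its rows are known, so applying Fact~\ref{fact:matrix}(a) with error $\epsilon/3$ is free. Since $(1+\epsilon/3)^2<1+\epsilon$, there is room to round the weights to rationals.

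This procedure is correct with probability $1$ and has expected cost $O(\sqrt{mn}/\epsilon)$ on every input. By Fact~\ref{fact:LMR}, its final state can be prepared to small constant error with $O(\sqrt{mn}/\epsilon)$ queries. Measuring the output proves Theorem~\ref{thm:matrix}.

For a graph, first query all $n\le\sqrt{mn}$ degrees. This indexes the $2m$ entries of the adjacency lists. Associate the row $\sqrt{w_{uv}/2}\,(e_u-e_v)$ with the entry $v$ in the list of $u$, where $e_u$ is a standard basis vector. Then $A=L_G$, a row query takes $O(1)$ graph queries, and a reweighting is the Laplacian of a reweighted subgraph. This proves Theorem~\ref{thm:main}.
\end{proof}

\section{Quantum Algorithm for Monitoring a Barrier}\label{sec:monitor}

It remains to prove Lemma~\ref{lem:root} and Theorem~\ref{thm:monitor}. Throughout this section $A\preceq I$.

\subsection{Acting on Many Particles}

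For a one-particle unitary $U$, let $\Gamma(U)$ act as $U^{\otimes k}$ on antisymmetric $k$-particle states. For a one-particle operator $K$, let $d\Gamma(K)$ be the sum of its actions on the individual particles. The many-particle space of a direct sum is the tensor product of those of its summands. A unitary on one summand therefore involves only the particles in that summand.

The \emph{price} $\pr(U)$ of an input-dependent unitary is the least $\rho$ such that, for every $k$, $\Gamma(U)$ can be applied to any $k$-particle states at cost $\rho\sqrt{mk}$. These states may be entangled with other registers. Controlling on the particle number and using concavity, the cost on a general state is at most $\pr(U)\sqrt{m\bar k}$, where $\bar k$ is the expected number of particles. Known unitaries have price zero. Also $\pr(UV)\le\pr(U)+\pr(V)$, $\pr(U^\dagger)=\pr(U)$ and $\pr(U\oplus I)\le\pr(U)$.

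By antisymmetry, $d\Gamma(A_i)$ is $\|a_i\|^2$ times a projector. Hence $\sum_id\Gamma(A_i)^2\preceq d\Gamma(A)\preceq kI$ on $k$ particles. Lemma~\ref{lem:evolve} gives
\begin{equation}\label{eq:price}
\pr(e^{\ii tM})=O(R|t|)\qquad\text{if $M$ is linear with coefficients bounded by $R$.}
\end{equation}

We need exact implementations of more complicated operators. Define the \emph{weight} of an input-dependent matrix $X$ by
\[
[X]=\inf\sum_j\sqrt{\gamma_j}\,\big(1+\pr(U_j)\big).
\]
The infimum is over countable expansions $X=\sum_j\gamma_jU_j$ into unitaries, with known $\gamma_j\ge0$. The weight is countably subadditive and submultiplicative. It satisfies $[X^\dagger]=[X]$, $[zX]=\sqrt{|z|}\,[X]$ and $\|X\|\le[X]^2$. A known matrix has weight $O(\sqrt{\|X\|})$, since a contraction is an average of two unitaries. Placing $X$ as a block of an otherwise zero matrix increases its weight by at most a constant factor, since $U\oplus0$ is the average of $U\oplus I$ and $U\oplus(-I)$.

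\begin{lemma}\label{lem:calculus}
Let $H$ be Hermitian and $R\ge2$.

\textup{(a)} If $[H]\le R$, then $\pr(e^{\ii tH})=O(1+R^2|t|)$.

\textup{(b)} Suppose that $[H]\le R$, or that $H$ is linear with norm and coefficients bounded by $R$. If $f$ is a known smooth function with $\|f^{(j)}\|_\infty=O(R^j)$ for $0\le j\le6$, then $[f(H)]\le R^{O(1)}$.
\end{lemma}
\begin{proof}
(a) It suffices to show that $V=e^{\ii tH}$ has price $O(1)$ when $|t|\le1/(100R^2)$. In that case $[tH]\le1/10$. The exponential series gives an expansion $V=\sum_j\gamma_jU_j$ with $\sum_j\sqrt{\gamma_j}(1+\pr(U_j))\le1.2$. In particular $\sum_j\gamma_j<2$. Add equal multiples of $I$ and $-I$ to make this sum exactly $2$.

We use oblivious amplitude amplification~\cite{BCC} on the one-particle space. Let $\pi$ be the unit vector with $\pi_j=\sqrt{\gamma_j/2}$. Put $S=\bigoplus_jU_j$ and $J=(I-2\pi\pi^\dagger)\otimes I$. Since $(\pi^\dagger\otimes I)S(\pi\otimes I)=V/2$ and $V$ is unitary,
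\[
JS(\pi\otimes v)=S(\pi\otimes v)-\pi\otimes Vv,\qquad
JS^\dagger JS(\pi\otimes v)=-S^\dagger(\pi\otimes Vv).
\]
So $-SJS^\dagger JS$ maps $\pi\otimes v$ to $\pi\otimes Vv$.

Apply this circuit to all $k$ particles. Before each use of $S$ or $S^\dagger$, the map from $v$ to block $j$ has norm at most $2\pi_j$. That block thus holds at most $2\gamma_jk$ particles in expectation. Treating the blocks one after another costs $O(\sum_j\pr(U_j)\sqrt{m\gamma_jk})=O(\sqrt{mk})$.

(b) We have $\|H\|\le R^2$. Cut off $f$ smoothly outside $[-R^2,R^2]$, and expand it in a Fourier series of period $4R^2$. This gives $f(H)=\sum_{j\in\mathbb Z}\hat f_je^{\ii\pi jH/(2R^2)}$ with $|\hat f_j|\le R^{O(1)}(1+|j|)^{-6}$. The $j$-th unitary has price $O(1+|j|)$, by (a) or by~\eqref{eq:price}. The weight is at most $R^{O(1)}\sum_j(1+|j|)^{-2}$.
\end{proof}

\subsection{Preparing, Refining and Reading Pointers}

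\begin{proof}[Proof of Lemma~\ref{lem:root}]
Use the one-particle space $\mathbb C^n\otimes L^2(\mathbb R)\otimes\mathbb C^2$. Fix a real smooth unit vector $\phi\in L^2(\mathbb R)$ supported in $[-1/4,1/4]$. Start from the Slater determinant of $\mathbb C^n\otimes\phi\otimes|0\rangle$, and apply three operations to every particle:
\begin{enumerate}
\item Apply $\exp(-N\otimes\partial_y)$, which shifts $\phi$ by the eigenvalue of $N$.
\item Rotate the qubit by a fixed smooth angle $\vartheta(y)$, equal to $\pi/2$ for $y\le4.25$ and to $0$ for $y\ge4.75$.
\item Undo the shift.
\end{enumerate}
An eigenvector $v$ of $N$ ends in $v\otimes\phi\otimes|1\rangle$ if its eigenvalue is at most $4$, and in $v\otimes\phi\otimes|0\rangle$ if it is at least $5$. Every other eigenvector ends in $v\otimes\phi_v$ for some $\phi_v$. With $\cA=\mathbb C^n\otimes\phi\otimes|1\rangle$, this is the required pointer.

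For a Slater determinant $\Psi=w_1\wedge\dots\wedge w_n$ of a subspace $W$,
\[
\|d\Gamma(K)\Psi\|^2=\Big|\sum_j\langle w_j,Kw_j\rangle\Big|^2+\sum_j\|P_W^\perp Kw_j\|^2 .
\]
During both shifts we can take $w_j=v_j\otimes\phi_j$, where the $v_j$ form a real eigenbasis of $N$, and each $\phi_j$ is real with $\|\phi_j'\|=O(1)$. The generators $K_i=\pm\xi_iA_i\otimes\partial_y$ are real and skew-symmetric, so the first term vanishes. The second is $O(R^2\|a_i\|^4)$. Its sum over $i$ is $O(R^2n\tau)$, and Lemma~\ref{lem:evolve} gives the cost.
\end{proof}

\begin{lemma}\label{lem:pointer}
Suppose we hold a pointer of size $k$ for $F$. Let $0\preceq g\preceq I$, put $X=Fg$, and let $R\ge\max(2,[X])$ and $1/R\le\theta\le1$.

\textup{(a)} At cost $R^{O(1)}\sqrt{mk}$ we can reversibly convert the pointer into one of size at most $\rank X$ for a matrix $F'=f(X^\dagger X)$. Here $f=1$ on $[\theta^2,\infty)$ and $[F']\le R^{O(1)}$.

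\textup{(b)} For any constant $d$, at cost $O(R^{O(1)}\sqrt{mk}+R^{-d}\sqrt{mn})$ we can estimate $\tr X^\dagger X$ and all $m$ numbers $\|Xa_i\|^2$. Every estimate has error at most $\theta$ with certainty, and the pointer is unchanged.
\end{lemma}
\begin{proof}
Let $W$ be the subspace of the pointer. It contains the range of $X$.

(a) Add an empty copy $\cA'$ of $\mathbb C^n$, and let $\hat X=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$ act on $\cA\oplus\cA'$. Rescale a fixed odd smooth function to obtain $\vartheta$ with $\vartheta=\pi/2$ on $[\theta/2,\infty)$. By Lemma~\ref{lem:calculus}, $U=e^{\ii\vartheta(\hat X)}$ has price $R^{O(1)}$. Apply $\Gamma(U)$, which involves at most $k$ particles.

For left and right singular vectors $u,v$ of $X$ with singular value $s>0$, the unitary $U$ maps $(u,0)$ to $(\cos\vartheta(s)\,u,\ \ii\sin\vartheta(s)\,v)$. It fixes $\ker X^\dagger\subseteq\cA$. So $P_{\cA'}UW$ lies in the range of $X^\dagger$. Since $(u,0)\in W$, the space $UW$ contains $(0,v)$ whenever $s\ge\theta/2$. Take $f(z)=1-\chi(4z/\theta^2)$, and use Lemma~\ref{lem:calculus}(b) to bound $[F']$.

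(b) If a Hermitian matrix $H$ has its range inside a subspace with Slater determinant $\Psi$, then
\begin{equation}\label{eq:kick}
\Gamma(e^{\ii H})\Psi=e^{\ii\tr H}\Psi .
\end{equation}
Call a row \emph{large} if $\|a_i\|^2>\theta/2$. There are at most $2nR$ large rows. Put $o_i=\|Xa_i\|^2$ for large rows and $o_i=0$ for the others. It suffices to estimate each $o_i$ within $\theta/2$.

For each $i$, prepare a register in a fixed smooth bump, rescaled to have support in $[-\theta/2,\theta/2]$. We translate it by $o_i$ and measure. In the Fourier basis $z=(z_i)$, the translation is multiplication by $\exp(\ii\sum_iz_io_i)$. Since the bump is smooth, $\Pr(\theta|z_i|>s)$ decays faster than any power of $s$. Controlled on $z$, put
\[
S_0=\{i:\theta|z_i|\le R\},\qquad S_j=\{i:2^{j-1}R<\theta|z_i|\le2^jR\}\quad(j\ge1).
\]
Let $D_j$ be the sum of $z_iA_i$ over the large rows in $S_j$, so that $\|D_j\|\le2^jR^2$. We must apply the phase $\exp(\ii\tr XD_jX^\dagger)$ for each $j$.

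For $j=0$, the matrix $D_0$ is linear. Lemma~\ref{lem:calculus}(b), applied to a smooth truncation of $z\mapsto z/R^2$, gives $[D_0]\le R^{O(1)}$. Apply~\eqref{eq:kick} to the pointer with $H=XD_0X^\dagger$. This costs $R^{O(1)}\sqrt{mk}$.

For $j\ge1$, find the large rows in $S_j$ by tests, without measuring. Controlled on the result, $D_j$ and the span $Y$ of these rows are known. Prepare the Slater determinant of $Y$ in a fresh register, and apply~\eqref{eq:kick} to it with
\[
H=\tfrac12P_Y(D_jX^\dagger X+X^\dagger XD_j)P_Y .
\]
This matrix has trace $\tr XD_jX^\dagger$ and weight $(2^jR)^{O(1)}$. Then undo the preparation and the tests. With $p_j=\Pr(i\in S_j)$, the expected number of rows found is at most $2nRp_j$. So the expected cost is at most $(2^jR)^{O(1)}\sqrt{mnp_j}$. By the decay of $p_j$, the sum over $j\ge1$ is $O(R^{-d}\sqrt{mn})$.

Finally, use one more register for $\tr X^\dagger X$. At Fourier variable $z$, apply~\eqref{eq:kick} to the pointer with $H=zXX^\dagger$. This costs $R^{O(1)}\E(1+|z|)\sqrt{mk}\le R^{O(1)}\sqrt{mk}$.
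\end{proof}

\subsection{The Monitor}

\begin{proof}[Proof of Theorem~\ref{thm:monitor}]
Let $b\ge8$ be an absolute integer constant, chosen below. Put
\[
\delta_0=1,\qquad\delta_l=\Lambda^{-b^l},\qquad\lambda_l=\sqrt{\delta_{l-1}},\qquad\theta_l=\tau\delta_l^7\qquad(l\ge1).
\]
Fix $L\ge3$ with $\delta_L\le1/(mn)$. For $1\le l\le L$, cut $[0,1]$ into \emph{level-$l$ windows} of length $\delta_l/(2\Lambda)$. The windows are nested, and the caller's pointer, for $F_0=F$, is not replaced inside a level-$1$ window. Windows that start at the same time are processed in increasing order of level.

At the start $s$ of a level-$l$ window, we hold a pointer for $F_{l-1}$ from the enclosing window. Put $g_l=\chi(M_s/\lambda_l)$ and $X_l=F_{l-1}g_l$. The monitor does the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:pointer}(b) with precision $\theta_l$. Read every row whose estimate exceeds $2\theta_l$.
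\item If $l=L$, halt if the estimate of $\tr X_l^\dagger X_l$ exceeds $\theta_l$.
\item If $l<L$, apply Lemma~\ref{lem:pointer}(a) with $\theta=1/(4\Lambda)$ to obtain a pointer for $F_l$. Undo this conversion at the end of the window.
\end{enumerate}

\emph{Weights.} By Lemma~\ref{lem:calculus}, $[F_0]\le\Lambda^{O(1)}$ and $[g_l]\le(\Lambda/\lambda_l)^{O(1)}$. If $l=1$ or $[F_{l-1}]\le1/\delta_{l-1}$, then $[X_l]$ and $[F_l]$ are at most $(\Lambda/\delta_{l-1})^{O(1)}$, with an exponent independent of $b$. Since $\Lambda/\delta_{l-1}\le\delta_l^{-2/b}$, we can fix $b$ so that both are at most $1/\delta_l$. Step 1 may therefore use $R=\delta_l^{-8}$.

We prove (a) by induction over the windows. We may assume that $M_s\succ0$ at every window start so far. This holds at time $0$, and the argument below establishes it at the end of each level-$L$ window.

\emph{No direction is lost.} We claim that
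\begin{equation}\label{eq:cover}
X_l^\dagger X_l\succeq g_l^2/\Lambda^2 .
\end{equation}
For $l=1$ this follows from (M2). Assume it for a level-$l$ window starting at $s$. Let $Q$ be the projector onto the eigenvalues of $X_l^\dagger X_l$ below $(4\Lambda)^{-2}$. By~\eqref{eq:cover}, $\|Qg_l\|\le1/4$.

Let $v$ be a unit vector in the range of $g_{l+1}$, for a window inside this one. By (M1), $v^\dagger M_sv\le2\lambda_{l+1}+\delta_l/2\le3\lambda_{l+1}$. Since $M_s\succ0$,
\[
\|(I-g_l)v\|^2\le3\lambda_{l+1}/\lambda_l\le1/16 .
\]
Hence $\|Qv\|\le1/2$, and $\|F_lv\|\ge\|(I-Q)v\|\ge1/2$. This proves~\eqref{eq:cover} for $l+1$.

\emph{Unread rows.} Suppose row $a$ is unread after step 1 at time $s$ and level $l$. Then $\|X_la\|^2\le3\theta_l$, so~\eqref{eq:cover} gives
\[
\|g_la\|^2\le\min(\tau\delta_l^6,\|a\|^2)\le\delta_l^2\,w(a).
\]
For $t$ in the window, (M1) gives $M_t+\delta_lI\succeq M_s+\delta_lI/2$. For an eigenvalue $\mu\ge\lambda_l$ of $M_s$ we have $1/\mu\le(1+\lambda_l)/(\mu+\delta_{l-1})$. On the smaller eigenvalues $g_l$ equals $1$. Therefore
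\[
a^T(M_t+\delta_lI)^{-1}a\le(1+\lambda_l)\,a^T(M_s+\delta_{l-1}I)^{-1}a+2\delta_l\,w(a).
\]
Iterate this through the enclosing windows, ending with $a^T(M_s+I)^{-1}a\le w(a)$. Since $\lambda_1=1$ and the remaining $\lambda_l$ and $\delta_l$ sum to less than $1/100$, we get $a^T(M_t+\delta_LI)^{-1}a\le3w(a)$.

If step 2 does not halt, then $\tr X_L^\dagger X_L\le2\theta_L<\Lambda^{-2}$. By~\eqref{eq:cover}, $M_s$ then has no eigenvalue at or below $\lambda_L$. So $M_t\succeq(\lambda_L-\delta_L/2)I\succeq\delta_LI$ throughout the closed window. This continues the induction and gives $a^TM_t^{-1}a\le6w(a)$. Part (a) follows with $\delta=\delta_L$.

\emph{Cost.} Let $k_l$ be the largest expected size of a level-$l$ pointer. Sizes do not increase with the level, so $k_0,k_1\le k$. Also $\rank g_l\le(2\lambda_l)^q\tr M_s^{-q}$, so the hypothesis of (b) gives $k_l\le n(2\lambda_l)^q$.

Each row read in step 1 has $\|X_la_i\|^2>\theta_l$, while $\sum_i\|X_la_i\|^2\le\rank X_l$. So at most $k_{l-1}/\theta_l$ rows are read in expectation. Their number is also at most $m$, so reading them costs $O(\sqrt{mk_{l-1}/\theta_l})$. There are $2\Lambda/\delta_l\le\delta_l^{-2}$ windows at level $l$. By Lemma~\ref{lem:pointer}, all of level $l$ has expected cost
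\[
O\big(\delta_l^{-O(1)}\sqrt{mk_{l-1}}+\delta_l^{d}\sqrt{mn}\big)
\]
and reads at most $\delta_l^{-O(1)}k_{l-1}$ rows in expectation. The exponents do not depend on $q$.

For $l\le2$, we have $k_{l-1}\le k$ and $\delta_l^{-O(1)}\le\Lambda^c$ for a constant $c$. For $l\ge3$, we have $2\lambda_{l-1}\le\delta_l^{1/(4b^2)}$. If $q$ is a large enough constant, level $l\ge3$ thus costs $O(\delta_l^d\sqrt{mn})$ and reads $O(\delta_l^dn)$ rows. Summing over $l$ gives the first two bounds in (b).

Finally, the monitor halts only if $g_L\ne0$ in some window. For large $q$, this has probability at most $\delta_L^{-2}n(2\lambda_L)^q\le n\delta_L^{d+1}\le\Lambda^{-d}/m$.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}.

\subsection{Hiding the Edges}

Let $n_0=\lfloor n/2\rfloor$ and $d=\lfloor m/n_0\rfloor\ge\lfloor2/\epsilon^2\rfloor$. Since $m\le n^2/4$, we can fix a simple bipartite graph with $n$ nodes and $m$ edges in which each of the $n_0$ left nodes has degree at least $d$. Put
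\[
D=\max\big(1,\lfloor10^{-7}/\epsilon^2\rfloor\big),\qquad N=\lfloor d/D\rfloor\ge2,\qquad k=n_0D .
\]
Then $k=\Theta(n/\epsilon^2)$ and $kN=\Theta(m)$. At each left node, fix $D$ disjoint \emph{blocks} of $N$ incident edges. An input $G$ gives weight $1$ to exactly one edge in each block, and weight $0$ to all other edges. Only the weights are unknown, so a graph query can be simulated with $O(1)$ queries to these bits.

The next lemma is a rigidity statement in the spirit of~\cite{CKST}.

\begin{lemma}\label{lem:decode}
An $\epsilon$-cut sparsifier $H$ of $G$ determines a guess for the unit-weight edge in each block, such that at most $k/100$ guesses are wrong.
\end{lemma}
\begin{proof}
If $D=1$, the positive-weight components of $G$ are stars centered at right nodes. Since $\epsilon<1$, $H$ has the same components, and these determine $G$.

Otherwise, guess the edge of each block that is heaviest in $H$. Let $\Delta$ be the difference of the weighted biadjacency matrices of $H$ and $G$. Every cut value changes by at most $\epsilon k$. For a left set $S$ and a right set $S'$, twice the weight between them is the sum of the cut values of $S$ and $S'$ minus that of $S\cup S'$. So $|1_S^T\Delta1_{S'}|\le1.5\epsilon k$, and $|y^T\Delta z|\le6\epsilon k$ for all sign vectors $y,z$.

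Choose $z$ at random and then $y$ optimally. Khintchine's inequality gives $\sum_u\|\Delta_u\|\le6\sqrt2\,\epsilon k$, where $\Delta_u$ is the row of $u$. A wrong guess at $u$ contributes at least $1/2$ to $\|\Delta_u\|^2$. If $f_u\le D$ guesses at $u$ are wrong, then $\|\Delta_u\|\ge f_u/\sqrt{2D}$. Hence $\sum_uf_u\le12\epsilon\sqrt D\,k\le k/100$.
\end{proof}

\subsection{Finding the Edges}

We use the adversary argument of Ambainis~\cite{Amb}. Choose a uniformly random input $x$ and a uniformly random block. Obtain $y$ by moving the unit weight in that block from its edge $e_x$ to a uniformly random other edge $e_y$. The pair $(x,y)$ has a symmetric distribution.

Let $\psi_x,\psi_y$ be the states of a sparsification algorithm. By Lemma~\ref{lem:decode}, its guess for the chosen block equals $e_x$ with average probability at least $0.66$ on input $x$, and at most $0.34$ on input $y$. The final states therefore have average trace distance at least $0.32$. By concavity, $\E|\langle\psi_x,\psi_y\rangle|\le0.95$ at the end, whereas initially it equals $1$.

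Let $p_x(e)$ be the probability that a given query addresses edge $e$ on input $x$. This query changes the inner product by at most $2\sum_{e\in\{e_x,e_y\}}\sqrt{p_x(e)p_y(e)}$. We have $\E p_x(e_x)\le1/k$ and $\E p_y(e_x)\le1/(k(N-1))$, and symmetrically for $e_y$. By Cauchy--Schwarz, the average change is at most $4/(k\sqrt{N-1})$. The algorithm thus makes $\Omega(k\sqrt N)=\Omega(\sqrt{mn}/\epsilon)$ queries. \qed

\section{Applications}\label{sec:app}

Computation on a sparsifier uses no queries. The reductions in~\cite[Section~7]{AdW} therefore give the following bound, which we do not claim is optimal for each individual task.

\begin{corollary}
Let $m\ge n$ and $0<\epsilon<1$. With $O(\sqrt{mn}/\epsilon)$ adjacency-list queries and probability at least $2/3$, one obtains classical data that determine all cut values, effective resistances and Laplacian eigenvalues within a factor $1\pm\epsilon$. The same data determine a solution of every consistent system $L_Gx=b$ with relative error $\epsilon$ in the $L_G$-norm.
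\end{corollary}

The entries of a weighted adjacency matrix form a list of $\binom n2$ rows, to which Theorem~\ref{thm:matrix} applies. The proof of Theorem~\ref{thm:lower} also covers adjacency-matrix queries, because the underlying graph is fixed. Taking $m=\lfloor n^2/4\rfloor$ there gives a tight bound in this model as well.

\begin{corollary}
For $3/\sqrt n\le\epsilon<1$, the bounded-error quantum query complexity of $\epsilon$-cut and $\epsilon$-spectral sparsification in the weighted adjacency-matrix model is $\Theta(n^{3/2}/\epsilon)$.
\end{corollary}

\end{document}
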